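# Own-path regret in private online aggregative games: a logarithmic minimax rate up to exponential horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a player's dynamic regret in a differentially private online aggregative game can be controlled by the path length of its own equilibrium action alone. Costs, constraint sets and aggregation maps may otherwise change arbitrarily. We consider smooth, bounded, strongly monotone games with $N$ players, an aggregate of fixed dimension, and a local monotonicity condition that is automatic for large $N$. Let $P$ be a known bound on the player's own path length over $T$ rounds, and put $S=T/(1+P)$. Suppose that the messages must be $(\epsilon,\delta)$-private for each player's cost in each round, where $N^{-1/2}\le\epsilon\le1$ and $\delta\le\epsilon^2/(180NS)$. For $S$ between a polynomial and an exponential in $N$, the minimax regret over all interactive algorithms with public randomness is of order
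$$
T\left(\frac{\ln\big(1+\sqrt{\ln S/(N\epsilon^2)}\big)}{\ln S}\right)^2 .
$$
This is of order $T/(N\epsilon^2\ln S)$ when also $\ln S\le N\epsilon^2$. Without privacy the regret is $O(N(1+P))$. Beyond a second exponential threshold, the average private regret decays polynomially in $S$. Algorithms that read each cost through one Gaussian-perturbed gradient never reach a polynomial rate, even with two players.

## 1. Introduction

In an aggregative game, players affect one another through an average of their contributions. When the game changes over time, performance is measured by dynamic regret against the current Nash equilibrium. Tracking guarantees for strongly monotone games are usually expressed through the path length of the whole equilibrium profile [2,3].

Distributed equilibrium seeking requires messages, and these can reveal the costs. Differentially private algorithms for static games appear in [4,5], and privacy in online games is studied in [6,7]. Our starting point is [1], which allows moving constraint sets and protects each round's cost by Gaussian noise on the gradient. Its bound for a single player depends on three global quantities: the path length $\Theta_T$ of the entire equilibrium, the one-way Hausdorff variation $\sum_t\gamma_t$ of all constraint sets, and the variation $\sum_t\eta_t$ of all aggregation maps.

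Without privacy, none of these is needed. The players can circulate their data, and each can repeat its equilibrium action from $N$ rounds earlier. A player's regret then depends only on how far its own equilibrium action moves. We determine how much of this improvement survives privacy. Under Assumptions 1 and 2 below, with $0<\epsilon\le1$, the contributions are as follows.

(1) Compared with [1], we replace all three global quantities by a known bound $P$ on the player's own path length. The algorithm is $\epsilon$-private for costs, constraint sets and aggregation maps. It uses public randomness, a known box containing the aggregate, and one local variational inequality per player and round. For fixed $N$ and $\epsilon$, its regret is sublinear whenever $P=o(T)$.

(2) For $N\epsilon^2\ge1$ and $N^{2m+6}\le S\le(1+1/\epsilon)^{N/2500}$, where $m$ is the aggregate dimension, we prove a matching lower bound. It covers all interactive algorithms when $\delta\le\epsilon^2/(180NS)$. For algorithms whose messages read each cost once through a private randomizer, as in [1], it covers $\delta\le\epsilon^2/4$. Throughout this range the average regret decreases only logarithmically with the horizon, even if the player's equilibrium action is constant.

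(3) For $S\ge(16/\epsilon)^{4N}$, our algorithm has average regret $O(S^{-1/(2m+4)})$. No processing of the Gaussian gradient reports of [1] achieves a polynomial rate on this class of games.

The closest earlier results concern other problems. A single private sum of $N$ bits has error of order $\sqrt N/\epsilon$ in the local model [8,9]. Amorino and Gloter [10] obtain polynomial estimation rates when a fixed number of coordinates are privatized separately. Logarithmic rates are familiar from deconvolution [11] and from learning populations of binomial parameters [12], and these suggested the form of our answer. The lower bound builds on the optimality of randomized response for purely private multi-party computation on bits [13], and on the known difficulty of computing parity privately [13,14]. The algorithm uses a classical Jackson kernel, an unbiased randomizer of the kind in [15], online gradient descent [16], and interleaving to absorb delay [17].

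Section 2 gives the model. Section 3 contains the algorithm and both bounds. Section 4 treats Gaussian gradient reports, and Section 5 concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$, projection onto $X$ is $\Pi_X$, total variation distance is $\mathrm{TV}$, and $\iota=\sqrt{-1}$. For an index set $A$, write $a_A=\prod_{j\in A}a_j$. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $m,\mu,L,E,B,C$ of Assumption 1.

## 2. Preliminaries and problem description

### 2.1. Online aggregative games

There are $N\ge2$ players and $T$ rounds. The data of player $i$ in round $t$ are a set $X_{i,t}\subset\mathbb R^{n_i}$, a map $\psi_{i,t}:X_{i,t}\to Y:=[-1,1]^m$, and a cost $f_{i,t}:X_{i,t}\times Y\to\mathbb R$. At a profile $\mathbf x$, the player pays $f_{i,t}(x_i,\tau_t(\mathbf x))$, where
$$\tau_t(\mathbf x)=\frac1N\sum_j\psi_{j,t}(x_j).$$
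Put
$$
G_{i,t}(x,y)=\nabla_1f_{i,t}(x,y)+\tfrac1N\nabla\psi_{i,t}(x)^{\top}\nabla_2f_{i,t}(x,y).
$$
The pseudogradient $F_t(\mathbf x)$ has blocks $G_{i,t}(x_i,\tau_t(\mathbf x))$. The sequence of games is fixed in advance. As in [1], a player knows $X_{i,t}$ before acting and learns $f_{i,t},\psi_{i,t}$ afterwards.

**Assumption 1.** For all $i$ and $t$:

1. $X_{i,t}$ is nonempty, convex and compact, with diameter at most $C$.
2. $f_{i,t}$ and $\psi_{i,t}$ are continuously differentiable, $\psi_{i,t}$ is $E$-Lipschitz, $\|G_{i,t}\|\le B$, and $\|G_{i,t}(x,y)-G_{i,t}(x',y')\|\le L\|x-x'\|+L\|y-y'\|$.
3. $F_t$ is $\mu$-strongly monotone on $\prod_jX_{j,t}$.
4. Either $N\ge2LE/\mu$, or $G_{i,t}(\cdot,y)$ is $(\mu/2)$-strongly monotone for every $y\in Y$.

Each game has a unique Nash equilibrium $\mathbf x_t^*$. With $\tau_t^*=\tau_t(\mathbf x_t^*)$, it satisfies
$$
\langle G_{i,t}(x_{i,t}^*,\tau_t^*),x-x_{i,t}^*\rangle\ge0\qquad(x\in X_{i,t}).\tag{1}
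$$

**Remark 1.** Items 1–3 are uniform versions of Assumptions 2 and 3 in [1]. The known box $Y$ and item 4 are additional. The Cournot example of [1] satisfies both after rescaling the aggregate. We do not require the gradient to vanish at equilibrium.

### 2.2. Differential privacy

An *algorithm* uses a public random seed and independent private seeds to produce a finite sequence of messages. Each message or action is a function of its owner's data and private seed, the public seed, and the messages received. The *transcript* consists of the public seed and all messages. As in [1], the adversary hears every channel.

We use a standard consequence of the independence of the seeds. Given the transcript so far, the law of a player's next message depends on the data only through that player's own data. The same holds for its actions given the complete transcript.

**Definition 1 (Per-round privacy).** An algorithm is *$(\epsilon,\delta)$-private* if its transcript laws satisfy
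$$\mathbb P(O)\le e^\epsilon\mathbb P'(O)+\delta$$
for every event $O$ and any two game sequences that satisfy Assumption 1 and differ in one cost $f_{j,t}$.

**Definition 2 (Single access).** An algorithm is *$(\epsilon,\delta)$-single-access* if each $f_{j,t}$ affects the messages only through one call to a randomizer. This randomizer uses fresh coins and is $(\epsilon,\delta)$-private in $f_{j,t}$ for every value of its other inputs.

Algorithm 1 of [1] is single-access. Throughout, $0<\epsilon\le1$.

For a finitely supported symmetric law $\nu$ on $[-1,1]$, the *$\nu$-channel* maps a bit $d\in\{\pm1\}$ to $z$ with probability $\nu(z)(1+zd)$.

**Lemma 1 ([18]; see also [19]).** Every $(\epsilon,\delta)$-private randomizer of one bit is a randomized post-processing of the $\nu$-channel with
$$
\nu=\delta\,\mathrm{Unif}\{\pm1\}+(1-\delta)\,\mathrm{Unif}\{\pm\tanh(\epsilon/2)\}.
$$

### 2.3. Graph theory

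**Assumption 2.** In each round the communication graph is undirected and connected, and neighbors exchange messages once.

If every holder of a report forwards it, the report gains a new holder in each round until everyone has it. Reports created in round $t$ are therefore known to all players before round $t+N$.

### 2.4. Problem description

We use the regret of [1], together with the player's own path length:
$$
R_{i,T}=\sum_{t=1}^T\mathbb E\,r_{i,t}(x_{i,t}),\qquad
\Theta_{i,T}=\sum_{t<T}\|x_{i,t+1}^*-x_{i,t}^*\|.
$$
Here $x_{i,t}\in X_{i,t}$ and
$$r_{i,t}(x)=f_{i,t}(x,\tau_t(x,\mathbf x_{-i,t}^*))-f_{i,t}(x_{i,t}^*,\tau_t^*).$$

Given $P\ge0$, let $\mathcal R^*$ be the infimum over $(\epsilon,\delta)$-private algorithms of the supremum of $R_{1,T}$ over sequences satisfying Assumptions 1 and 2 and $\Theta_{1,T}\le P$. Algorithms may know $T$ and $P$. We assume $T>1+P$ and write
$$
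S=\frac T{1+P},\qquad \ell=\ln S,\qquad s=\sqrt{\frac{\ell}{N\epsilon^2}},\qquad Q=\frac{\ell}{\ln(1+s)}.\tag{2}
$$

**Remark 2.** Since $r_{i,t}(x)\le B\|x-x_{i,t}^*\|$, every algorithm has $R_{i,T}\le BCT$. Without privacy, forwarding all data and playing $\Pi_{X_{i,t}}(x^*_{i,t-N})$ gives $R_{i,T}\le BN(C+\Theta_{i,T})$.

## 3. Main results

The aggregate may jump in every round, so past values say nothing about its current position. The players instead test a random guess $y$ of the aggregate. From private reports they form a weight whose expectation is concentrated on guesses near $\tau_t^*$.

For $y\in Y$, let $b_{j,t}(y)$ be the lexicographically smallest $b\in X_{j,t}$ such that
$$
\langle G_{j,t}(b,y),x-b\rangle\ge0\qquad(x\in X_{j,t}).\tag{3}
$$
The solution set is nonempty by Brouwer's theorem and has compact graph, so this selection is measurable. Define
$$
\phi_{j,t}(y)=\psi_{j,t}(b_{j,t}(y)),\qquad H_t(y)=y-\frac1N\sum_j\phi_{j,t}(y)\in[-2,2]^m .
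$$

**Algorithm 1 (Privately weighted projected gradient).**

*Initialization.* Choose an integer $q\ge1$ and set
$$
\Omega=2m(m+1)q,\qquad \rho=\min\{2,\Omega/N\},\qquad\vartheta=\tanh(\epsilon/2),
$$
$$
V=4\min\Big\{\Big(1+\frac{5\Omega}{N\epsilon^2}\Big)^{16\Omega},\Big(\frac{13}\epsilon\Big)^{2N}\Big\},\qquad\beta=\sqrt{\frac N{VS}}.
$$
The first $N$ actions of each player are arbitrary feasible points.

*Public probe.* In round $t$, draw $y_t$ uniformly from $Y$. Independently, let $\omega_t$ be the sum of $2m+2$ independent uniform vectors in $\{-q,\dots,q\}^m$.

*Privacy protection.* Player $j$ computes
$$a_{j,t}=\exp(-\iota\langle\omega_t,\phi_{j,t}(y_t)\rangle/N)-1$$
and reports $z_{j,t}\in\{1,\iota,-1,-\iota\}$ with probabilities
$$
\mathbb P(z_{j,t}=z)=\frac14\Big(1+\frac\vartheta\rho\operatorname{Re}(\bar z\,a_{j,t})\Big).\tag{4}
$$
All reports are forwarded.

*Iterations.* With $\hat a_{j}=2\rho z_{j,t}/\vartheta$, each player computes
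$$
W_t=\operatorname{Re}\Big(e^{\iota\langle\omega_t,y_t\rangle}\sum_{A\subseteq\{1,\dots,N\},\ |A|\le8\Omega}\hat a_A\Big),
$$
$$
x_{i,t+N}=\Pi_{X_{i,t+N}}\big[x_{i,t}-\beta W_tG_{i,t}(x_{i,t},y_t)\big].\tag{5}
$$

The sum defining $W_t$ takes $O(N^2)$ operations by the recursion for elementary symmetric polynomials.

### 3.1. Privacy analysis

**Theorem 1.** Algorithm 1 is $(\epsilon,0)$-single-access and $(\epsilon,0)$-private. This remains true if adjacent sequences may differ in the whole triple $(f_{j,t},X_{j,t},\psi_{j,t})$.

**Proof.** Since $\|\omega_t\|_1\le\Omega$ and $\phi_{j,t}(y_t)\in Y$, we have $|a_{j,t}|\le\rho$. Each probability in (4) lies between $(1-\vartheta)/4$ and $(1+\vartheta)/4$, and $(1+\vartheta)/(1-\vartheta)=e^\epsilon$. Given the public seed, the reports are independent, and the triple affects only $z_{j,t}$. All messages are functions of the reports. □

The guarantee concerns the transcript. A player's own actions use its own data and are never transmitted.

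### 3.2. Regret analysis

Put $\kappa=1+2LE/\mu$ and $D_{i,t}(x)=\langle G_{i,t}(x,\tau_t^*),x-x_{i,t}^*\rangle$.

**Lemma 2.** Under Assumption 1, for $x\in X_{i,t}$ and $y\in Y$,
$$
D_{i,t}(x)\ge\frac\mu2\|x-x_{i,t}^*\|^2,\qquad r_{i,t}(x)\le\kappa D_{i,t}(x),\tag{6}
$$
$$
\kappa^{-1}\|y-\tau_t^*\|\le\|H_t(y)\|\le\kappa\|y-\tau_t^*\|.\tag{7}
$$

**Proof.** Omit $t$. Let $e=x-x_i^*$ and $D'=\langle G_i(x,\tau(x,\mathbf x_{-i}^*)),e\rangle$. Strong monotonicity and (1) give $D'\ge\mu\|e\|^2$. Also,
$$|D'-D_i(x)|\le LE\|e\|^2/N.$$
This proves the first inequality of (6) when $N\ge2LE/\mu$. Under the other alternative of item 4, it follows directly from (1).

Monotonicity makes the cost convex under unilateral deviations. Hence $r_i(x)\le D'\le D_i(x)+LE\|e\|^2\le\kappa D_i(x)$.

Now let $\mathbf b=(b_j(y))_j$. By (6) and (3),
$$
\frac\mu2\|b_j-x_j^*\|^2\le\langle G_j(b_j,\tau^*)-G_j(b_j,y),b_j-x_j^*\rangle .
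$$
Thus $\|b_j-x_j^*\|\le(2L/\mu)\|y-\tau^*\|$. Since $H(y)=y-\tau(\mathbf b)$, the upper bound in (7) follows.

For the lower bound, strong monotonicity, (1) and (3) give
$$
\mu\|\mathbf b-\mathbf x^*\|^2\le\sum_j\langle G_j(b_j,\tau(\mathbf b))-G_j(b_j,y),b_j-x_j^*\rangle\le L\sqrt N\,\|H(y)\|\,\|\mathbf b-\mathbf x^*\|.
$$
Therefore $\|\tau(\mathbf b)-\tau^*\|\le E\|\mathbf b-\mathbf x^*\|/\sqrt N\le(LE/\mu)\|H(y)\|$. The triangle inequality finishes the proof. □

**Lemma 3.** The kernel $K(v)=\mathbb E e^{\iota\langle\omega_t,v\rangle}$ is nonnegative. Under Assumption 1,
$$
\mathbb E K(H_t(y_t))\gtrsim q^{-m},\qquad
\mathbb E\big[K(H_t(y_t))\,\|y_t-\tau_t^*\|\big]\lesssim q^{-m-1}.
$$

**Proof.** We have
$$
K(v)=\prod_{l=1}^m\left(\frac{\sin((q+\frac12)v_l)}{(2q+1)\sin(v_l/2)}\right)^{2m+2}\ge0 .
$$
If $\|v\|_\infty\le1/\Omega$, then $K(v)=\mathbb E\cos\langle\omega_t,v\rangle\ge1/2$. By (7), this applies to $v=H_t(y)$ whenever $\|y-\tau_t^*\|_\infty\le(\kappa\sqrt m\,\Omega)^{-1}$. As $\tau_t^*\in Y$, that event has probability at least $(2\kappa\sqrt m\,\Omega)^{-m}$.

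On $[-2,2]^m$, the inequality $|\sin(u/2)|\ge|u|/\pi$ gives $K(v)\le\min\{1,2/(q\|v\|_\infty)\}^{2m+2}$. By (7), the second expectation is at most
$$
\int_{\mathbb R^m}\|v\|\min\Big\{1,\frac{2\kappa\sqrt m}{q\|v\|}\Big\}^{2m+2}dv\lesssim q^{-m-1}.\qquad\square
$$

**Lemma 4.** The weight satisfies $|\mathbb E[W_t\mid y_t]-K(H_t(y_t))|\le e^{-\Omega}$ and $\mathbb EW_t^2\le V$.

**Proof.** Condition on $(y_t,\omega_t)$ and omit $t$. By (4), the $\hat a_j$ are independent with means $a_j$. Since $\vartheta\ge0.46\epsilon$, the errors $\zeta_j=\hat a_j-a_j$ satisfy $\mathbb E|\zeta_j|^2\le20\rho^2/\epsilon^2$.

Because $\sum_j|a_j|\le\Omega$, every $r\ge4\Omega$ satisfies
$$
\sum_{|A|>r}|a_A|\le\sum_{l>r}\frac{\Omega^l}{l!}\le e^{e\Omega-r}\le e^{-\Omega}.\tag{8}
$$
The untruncated sum obeys
$$e^{\iota\langle\omega,y\rangle}\sum_Aa_A=e^{\iota\langle\omega,y\rangle}\prod_j(1+a_j)=e^{\iota\langle\omega,H(y)\rangle}.$$
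Applying (8) and averaging over $\omega$ proves the first claim.

For the second, expand
$$
\sum_{|A|\le8\Omega}\hat a_A=\sum_{|I|\le8\Omega}c(I)\zeta_I,\qquad
c(I)=\sum_{A\cap I=\emptyset,\ |A|\le8\Omega-|I|}a_A .
$$
If $|I|\le4\Omega$, then $|c(I)|\le2$, by (8) and $|1+a_j|=1$. Otherwise $|c(I)|\le e^\Omega\le2^{|I|/2}$. The products $\zeta_I$ are orthogonal, so
$$
\mathbb EW^2\le4\sum_{l\le8\Omega}\binom Nl\Big(\frac{40\rho^2}{\epsilon^2}\Big)^l .
$$
Since $\rho\le2$, this is at most $4(1+160/\epsilon^2)^N\le4(13/\epsilon)^{2N}$.

Next use $\rho\le\Omega/N$, and put $u=5\Omega/(N\epsilon^2)$. The same expression is at most
$$
4\sum_{l\le8\Omega}\frac{(8\Omega u)^l}{l!}\le4(1+u)^{8\Omega}\exp\Big(\frac{8\Omega u}{1+u}\Big)\le4(1+u)^{16\Omega}.\qquad\square
$$

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 gives every player with $\Theta_{i,T}\le P$ the regret
$$
R_{i,T}\lesssim T\Big(q^{-2}+q^m\sqrt{NV/S}\Big).\tag{9}
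$$
Each of the following holds for a choice of $q$ depending only on $m,N,\epsilon,S$.

(a) If $S\ge N^{2m+6}$, then $R_{i,T}\lesssim T/Q^2$.

(b) For every $S$, $R_{i,T}\lesssim T\big((16/\epsilon)^{2N}/S\big)^{1/(m+2)}$.

**Proof.** Write $e_t=x_{i,t}-x_{i,t}^*$, $g_t=W_tG_{i,t}(x_{i,t},y_t)$ and $D_t=D_{i,t}(x_{i,t})$.

For $t\le T-N$, put $\Delta_t=\|x_{i,t+N}^*-x_{i,t}^*\|$. Nonexpansiveness of the projection gives $\|e_{t+N}\|\le\|e_t-\beta g_t\|+\Delta_t$. Since also $\|e_{t+N}\|\le C$,
$$
\|e_{t+N}\|^2\le\|e_t-\beta g_t\|^2+2C\Delta_t .
$$
For $t>T-N$, the same inequality holds with $e_{t+N}=0$ and $\Delta_t=0$. Summing, and using $\sum_t\Delta_t\le NP$ and Lemma 4, gives
$$
\sum_{t=1}^T\mathbb E\langle g_t,e_t\rangle\le\frac{N(C^2+2CP)}{2\beta}+\frac{\beta B^2VT}2\lesssim T\sqrt{NV/S}.\tag{10}
$$

The probe and reports of round $t$ are independent of $x_{i,t}$. Moreover,
$$\langle G_{i,t}(x_{i,t},y),e_t\rangle\ge D_t-L\|y-\tau_t^*\|\|e_t\|.$$
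Apply Lemmas 3 and 4, noting that the bias contributes at most $Be^{-\Omega}\|e_t\|\lesssim q^{-m-1}\|e_t\|$. For constants $c_1,c_2>0$ we obtain
$$
q^m\,\mathbb E[\langle g_t,e_t\rangle\mid x_{i,t}]\ge c_1D_t-\frac{c_2}q\|e_t\|\ge\frac{c_1}2D_t-\frac{c_2^2}{c_1\mu q^2},
$$
where the last step uses (6). Together with (10) and $r_{i,t}(x_{i,t})\le\kappa D_t$, this proves (9).

(a) If $Q<256m(m+1)$, the bound $BCT$ suffices. Otherwise take $q=\lfloor Q/(256m(m+1))\rfloor$, so that $q\asymp Q$ and $\Omega\le Q/128$. From $\ln(1+s)\ge s/(1+s)$ we get
$$Q\le N\epsilon^2s(1+s)\le2\sqrt N\,\ell.$$
In particular $1+5\Omega/(N\epsilon^2)\le(1+s)^2$, whence $V\le4(1+s)^{Q/4}=4S^{1/4}$. Consequently,
$$
q^{m+2}\sqrt{NV/S}\lesssim\ell^{m+2}N^{(m+3)/2}S^{-3/8}\le\ell^{m+2}S^{-1/8}\lesssim1 .
$$

(b) Put $Z=(16/\epsilon)^{2N}/S$. Since $N\le(3/2)^N$, we have $NV/S\le4Z$. If $Z\ge1$, use the bound $BCT$. Otherwise take $q=\lceil Z^{-1/(2m+4)}\rceil$ in (9). □

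**Remark 3.** For fixed $N$ and $\epsilon$, part (b) is of order $T^{(m+1)/(m+2)}(1+P)^{1/(m+2)}$. By comparison, [1, Remark 16] asks for a global path length growing with exponent below $1/2$, together with sublinear $\sum\gamma_t$ and $\sum\eta_t$. The constant in part (b) is exponential in $N$. The next subsection shows that this is unavoidable for any polynomial rate.

### 3.3. Lower bound analysis

All our examples have scalar actions in the fixed set $[-1,1]$. For $0<h\le1$ and $d_{j,t}\in[-1,1]$, let
$$
\begin{aligned}
f_{1,t}(x,y)&=\tfrac12\big(x-h\cos(y/h)\big)^2,&\psi_{1,t}(x)&=0,\\
f_{j,t}(x,y)&=\tfrac12(x-d_{j,t})^2,&\psi_{j,t}(x)&=x\qquad(j\ge2).
\end{aligned}\tag{11}
$$
For $m>1$, pad the aggregate with zeros. The function $h\cos(y/h)$ is $1$-Lipschitz. Hence, with $\mathbf v=\mathbf x-\mathbf x'$,
$$\langle F_t(\mathbf x)-F_t(\mathbf x'),\mathbf v\rangle\ge\|\mathbf v\|^2-|v_1|\,\|\mathbf v_{-1}\|\ge\tfrac12\|\mathbf v\|^2.$$
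These games therefore satisfy Assumption 1 whenever
$$
B,C\ge2,\qquad L,E\ge1,\qquad\mu\le1/2,\tag{12}
$$
which we assume from now on. They have $\gamma_t=\eta_t=0$. Their equilibria are $x_{j,t}^*=d_{j,t}$ for $j\ge2$ and
$$x_{1,t}^*=h\cos\Big(\frac1{Nh}\sum_{j\ge2}d_{j,t}\Big).$$

**Lemma 5.** Let $\pi_0,\pi_1$ be laws of $(d_2,\dots,d_N)$ such that $x_1^*=(-1)^bh$ almost surely under $\pi_b$. Suppose that, for every round and all fixed data in the other rounds, replacing $\pi_0$ by $\pi_1$ in that round changes the transcript law by at most $1/(6S)$ in total variation. Then some sequence (11) has $\Theta_{1,T}\le P$ and $R_{1,T}\ge Th^2/8$.

**Proof.** Divide time into $1+\lfloor P\rfloor$ blocks of length at most $3S$. Give each block an independent uniform label $b\in\{0,1\}$, and draw its rounds independently from $\pi_b$. Then $\Theta_{1,T}\le2h\lfloor P\rfloor$, which is at most $P$ when $h\le1/2$. The hypothesis forces $h<1/\pi$, since the cosine must take the value $-1$ at an aggregate in $(-1,1)$.

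Change the rounds of one block from $\pi_0$ to $\pi_1$ one at a time. This shows that the transcript laws under its two labels are at distance at most $1/2$. Player 1 has fixed data, so its actions are a randomized function of the transcript. In every round, $(-1)^bx_{1,t}\le0$ therefore has probability at least $1/4$. On that event the regret is at least $h^2/2$. Sum over rounds and choose a sequence whose regret is at least the average. □

For laws $\pi_0,\pi_1$ on $\{\pm1\}^M$, let $\mathrm{TV}_\nu(\pi_0,\pi_1)$ be their distance after all bits pass independently through the $\nu$-channel. Thus
$$
\mathrm{TV}_\nu(\pi_0,\pi_1)=\tfrac12\mathbb E_{z\sim\nu^{\otimes M}}|p_0(z)-p_1(z)|,\qquad p_b(z)=\mathbb E_{d\sim\pi_b}\prod_j(1+z_jd_j).
$$
For $\delta=0$, the next lemma follows from [13]. A stopping argument handles $\delta>0$.

**Lemma 6.** Suppose that $M$ different players hold one bit each, all other data are fixed, and the transcript is $(\epsilon,\delta)$-private in each bit. Put $\lambda=\tanh\epsilon$ and $\nu=\mathrm{Unif}\{\pm\lambda\}$. The transcript laws under any two priors $\pi_0,\pi_1$ are at distance at most
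$$\mathrm{TV}_\nu(\pi_0,\pi_1)+15M\delta/\epsilon^2.$$

**Proof.** Let $\mathbb P_d$ be the transcript law on input $d$, and let $\bar{\mathbb P}$ be its average over uniform $d$. Under the uniform prior, let $Z_r\in[-1,1]^M$ be the posterior mean of $d$ given the public seed and the first $r$ messages. By Bayes' rule the posterior remains a product law, and a message changes only its sender's coordinate of $Z_r$.

It follows that the density of $\mathbb P_d$ with respect to $\bar{\mathbb P}$ at step $r$ is $\prod_j(1+Z_{j,r}d_j)$. It also follows that every multi-affine function of $Z_r$ is a $\bar{\mathbb P}$-martingale. Note that $Z_0=0$.

Stop when $Z_r$ first leaves $[-\lambda,\lambda]^M$, or at the last message. Call the stopped value $Z^*$. Let $A_j$ be the event of exit through coordinate $j$; these events are disjoint.

On $A_j\cap\{Z_j^*>\lambda\}$, the likelihood for $d_j=1$ is at least $e^{2\epsilon}$ times that for $d_j=-1$. Fix the other bits, and let $u_+,u_-$ be the corresponding probabilities of this event. Privacy gives
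$$u_+\le e^\epsilon u_-+\delta\le e^{-\epsilon}u_++\delta,$$
so $u_-\le u_+\le2\delta/\epsilon$. By symmetry,
$$
\mathbb P_d(A_j)\le4\delta/\epsilon\qquad\text{for every }d.\tag{13}
$$

Let $\Psi=|p_0-p_1|/2$ and $\bar p=(p_0+p_1)/2$. Let $\widetilde\Psi$ be the multi-affine function that equals $\Psi$ on $\{\pm\lambda\}^M$. Since $\Psi$ is convex in each coordinate and $\bar p$ is multi-affine,
$$0\le\Psi\le\widetilde\Psi\le\bar p\qquad\text{on }[-\lambda,\lambda]^M.$$
Also $\widetilde\Psi(0)=\mathrm{TV}_\nu(\pi_0,\pi_1)$.

The distance to be bounded is the $\bar{\mathbb P}$-expectation of $\Psi$ at the final step. By (13), the exit events contribute at most $4M\delta/\epsilon$. By optional stopping, their complement contributes at most
$$
\widetilde\Psi(0)+\sum_j\bar{\mathbb E}\big[|\widetilde\Psi(Z^*)|\mathbf 1_{A_j}\big].
$$

On $A_j$, let $Z^{(j)}$ be $Z^*$ with coordinate $j$ set to zero. As a function of this coordinate, $\widetilde\Psi$ is affine and is nonnegative at $\pm\lambda$. Therefore
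$$|\widetilde\Psi(Z^*)|\le\frac2\lambda\widetilde\Psi(Z^{(j)})\le\frac2\lambda\bar p(Z^{(j)}).$$
Now $\bar p(Z^{(j)})$ is the stopped density of a mixture of the laws $\mathbb P_d$: draw $d$ from $(\pi_0+\pi_1)/2$ and resample bit $j$ uniformly. By (13), each summand is at most $8\delta/(\lambda\epsilon)$. Since $\lambda\ge3\epsilon/4$, the total error is at most $15M\delta/\epsilon^2$. □

Let $U_{n,r}$ be the uniform law on vectors in $\{\pm1\}^n$ with sum $r$.

**Lemma 7.** Suppose that $\nu$ has second moment $\lambda^2\le3/5$. For even $n$ and integers $1\le k\le n/4$,
$$\mathrm{TV}_\nu(U_{n,0},U_{n,2k})\le3k\lambda/\sqrt n.$$

**Proof.** First take $n'=2r+1$ bits, and let $\chi_l=\mathbb E\,d_1\cdots d_l$ under $U_{n',1}$. Under $U_{n',-1}$ this moment is $(-1)^l\chi_l$. Expanding $\prod_j(1+ud_j)$ gives
$$
\sum_l\binom{n'}l\chi_lu^l=(1+u)(1-u^2)^r .
$$
Hence $\binom{n'}{2a+1}|\chi_{2a+1}|=\binom ra$. We also have
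$$\binom{n'}{2a+1}=\frac{n'}{2a+1}\binom{2r}{2a}\ge\frac{n'}{2a+1}\binom ra^2.$$
Cauchy–Schwarz and orthogonality of the monomials $z_A$ now give
$$
\mathrm{TV}_\nu(U_{n',-1},U_{n',1})^2\le\sum_{a=0}^r\binom{n'}{2a+1}\chi_{2a+1}^2\lambda^{4a+2}\le\frac{\lambda^2(1+\lambda^4)}{n'(1-\lambda^4)^2}\le\frac{4\lambda^2}{n'}.
$$

For $0\le j<k$, take $n'=n-2j-1>n/2$. Appending $2j+1$ ones and permuting uniformly turns this pair of laws into $U_{n,2j},U_{n,2j+2}$. That operation can be simulated on the channel outputs. Each of these $k$ pairs is thus at distance at most $3\lambda/\sqrt n$, and the triangle inequality applies. □

We also use the usual parity identity. For laws $\alpha_0,\alpha_1$, let $\alpha^{(b)}$ be the average of $\alpha_{\xi_1}\otimes\dots\otimes\alpha_{\xi_J}$ over $\xi\in\{0,1\}^J$ with $\sum_l\xi_l\equiv b\pmod2$. Their difference is $2^{1-J}(\alpha_0-\alpha_1)^{\otimes J}$, so
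$$
\mathrm{TV}(\alpha^{(0)},\alpha^{(1)})=\mathrm{TV}(\alpha_0,\alpha_1)^J.\tag{14}
$$

**Theorem 3.** Assume (12), $N\epsilon^2\ge1$ and $e^3\le S\le(1+1/\epsilon)^{N/2500}$. Consider an algorithm that is either

- $(\epsilon,\delta)$-private with $\delta\le\epsilon^2/(180NS)$, or
- $(\epsilon,\delta)$-single-access with $\delta\le\epsilon^2/4$.

Then some sequence (11) has $\Theta_{1,T}\le P$ and
$$R_{1,T}\ge10^{-6}\,T/Q^2.$$
This holds even with a complete graph, any finite amount of communication, and advance knowledge by each player of all its own data.

**Proof.** *Parameters.* We first show that $Q\le N/40$. At $\ell=N\ln(1+1/\epsilon)$ we have $s\ge\sqrt{\ln2}/\epsilon$. Concavity of the logarithm gives $Q\le N/\sqrt{\ln2}<5N/4$ at that value of $\ell$. The ratio
$$Q/\sqrt\ell=\sqrt{N\epsilon^2}\;\frac{s}{\ln(1+s)}$$
increases with $\ell$. Dividing $\ell$ by at least $2500$ thus divides $Q$ by at least $50$.

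Set
$$
J=\Big\lceil\frac{4\ell}{\ln(2+s)}\Big\rceil,\qquad n=2\Big\lfloor\frac{N-1}{2J}\Big\rfloor,\qquad k=\Big\lfloor\frac N{40Q}\Big\rfloor,\qquad h=\frac{2k}{\pi N}.
$$
Since $s\le\sqrt\ell$ and $\ell\ge3$, we have $\ln(2+s)\le\ell$. Therefore
$$J\le\frac{5\ell}{\ln(2+s)}\le5Q\le\frac N8.$$
It follows that $n\ge N/(2J)\ge4k$, that $k\ge1$, and that $h\ge1/(40\pi Q)$.

*The two priors.* Form $J$ disjoint groups of $n$ players among $2,\dots,N$, and give the remaining players $d_j=0$. Under $\pi_b$, draw $\xi\in\{0,1\}^J$ uniformly with parity $b$. Then draw the bits of group $l$ from $U_{n,2k\xi_l}$, independently over groups. We obtain
$$x_1^*=h\cos\Big(\pi\sum_l\xi_l\Big)=(-1)^bh.$$

*Indistinguishability.* Take $\nu$ from Lemma 6 in the first case and from Lemma 1 in the second. In both cases its second moment is at most $\min\{\epsilon^2,3/5\}$. By Lemma 7,
$$
\mathrm{TV}_\nu(U_{n,0},U_{n,2k})^2\le\frac{9k^2\epsilon^2}n\le\frac{18N\epsilon^2J}{1600Q^2}\le\frac{90}{1600}\cdot\frac{\ln^2(1+s)}{s^2\ln(2+s)}\le\frac1{2+s}.
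$$
For the last step, the second fraction in the product is at most $1/\ln2$ when $s\le1$, and at most $1/s$ when $s>1$. Identity (14) yields
$$
\mathrm{TV}_\nu(\pi_0,\pi_1)\le(2+s)^{-J/2}\le S^{-2}\le\frac1{12S}.
$$

Fix the data outside one round. In the first case, Lemma 6 bounds the distance between the transcript laws by $1/(12S)+15N\delta/\epsilon^2\le1/(6S)$. In the second case, Lemma 1 lets us simulate the transcript from the channel outputs for that round, so the distance is at most $1/(12S)$. Lemma 5 gives $R_{1,T}\ge Th^2/8\ge10^{-6}T/Q^2$. □

**Corollary 1.** Assume (12), $N\epsilon^2\ge1$ and $\delta\le\epsilon^2/(180NS)$. If $N^{2m+6}\le S\le(1+1/\epsilon)^{N/2500}$, then
$$
\frac{\mathcal R^*}T\asymp\frac1{Q^2}\asymp
\begin{cases}
\dfrac1{N\epsilon^2\ln S},&\ln S\le N\epsilon^2,\\[3mm]
\left(\dfrac{\ln\big(e\ln S/(N\epsilon^2)\big)}{\ln S}\right)^2,&\ln S\ge N\epsilon^2.
\end{cases}
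$$
If $S\ge(16/\epsilon)^{4N}$, then $\mathcal R^*/T\lesssim S^{-1/(2m+4)}$.

**Proof.** Combine Theorems 1–3. The two cases correspond to $s\le1$ and $s\ge1$ in (2). □

**Remark 4.** Both exponential thresholds have $\ln S\asymp N\ln(2/\epsilon)$. At the first, the average regret is still $\gtrsim N^{-2}$. At the second, it is exponentially small in $N$. Taking $P=0$, $\epsilon=1$ and $N=\lceil4000\ln T\rceil$ gives regret $\gtrsim T/\ln^2T$. Thus no guarantee $\mathrm{poly}(N)\,T^{1-c}$ with $c>0$ holds for all players with a constant equilibrium action.

**Remark 5.** The bits may be placed in other data, provided privacy covers those data. Give players $j\ge2$ the fixed cost $x^2/2$. Taking $X_{j,t}=\{d_{j,t}\}$ proves Theorem 3 for private constraint sets. Taking instead $\psi_{j,t}\equiv d_{j,t}$ proves it for private aggregation maps. In the latter version with $P=0$, the entire equilibrium is constant. By Theorem 1, Algorithm 1 matches both bounds in the first range of Corollary 1.

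**Remark 6.** General algorithms require a restriction on $\delta$. Suppose a public coin tells everyone to disclose a round's data with probability $\delta$. This is $(0,\delta)$-private, and projecting the last known equilibrium action gives regret $O((N+1/\delta)(1+P))$. Definition 2 excludes this protocol, while its range in Theorem 3 includes the values $(\epsilon,\delta)=(0.5,0.01)$ used in [1].

## 4. An example with Gaussian gradient reports

The polynomial regime depends on what the players report. One moving opponent is enough to exclude it for the mechanism of [1].

**Proposition 1.** Let $N\ge2$ and $S\ge e^3$. Suppose that each cost affects the messages only through one gradient, evaluated at an adaptively chosen point and perturbed by independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma\ge1$. Then some sequence (11) has $\Theta_{1,T}\le P$ and
$$
R_{1,T}\ge10^{-4}\,T\Big(\frac{\ln\ln S}{N\ln S}\Big)^2 .
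$$

**Proof.** Let $J=\lceil8\ell/\ln\ell\rceil$ and $h=1/(\pi JN)$. Under $\pi_b$, draw $\xi\in\{0,1\}^J$ uniformly with parity $b$. Set $d_2=\sum_l\xi_l/J$ and $d_j=0$ for $j>2$. Then $x_1^*=(-1)^bh$.

The noisy gradient of player 2 at any point can be simulated from $d_2+\mathcal N(0,\sigma^2)$. Given $\xi$, this variable is the sum of $J$ independent variables with laws $\mathcal N(\xi_l/J,\sigma^2/J)$. The two possible laws of a summand are at distance at most
$$\frac1{\sigma\sqrt{2\pi J}}\le J^{-1/2}.$$
By (14), changing the prior in one round changes the transcript law by at most $J^{-J/2}$. Since $J\ge\sqrt\ell$, this is at most $e^{-2\ell}\le1/(6S)$. Apply Lemma 5 and use $J\le9\ell/\ln\ell$. □

The calibration $\sigma^2=8B^2\ln(1.25/\delta)/\epsilon^2$ of [1] has $\sigma\ge1$ under (12). Consider two players, a scalar aggregate, fixed privacy parameters and $P=0$. Every algorithm based on those reports has worst-case regret at least of order $T(\ln\ln T/\ln T)^2$. Algorithm 1 has regret at most of order $T^{2/3}$, with $\delta=0$.

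## 5. Conclusion

Under Assumptions 1 and 2, the three global variation measures in [1] can be replaced by a bound on the player's own equilibrium path length. For the privacy parameters and horizons of Corollary 1, the resulting minimax average regret is of order $Q^{-2}$, which decreases only logarithmically in $S$. A polynomial rate becomes possible when $S$ is exponential in $N$. We have not determined the best polynomial exponent beyond that point, the exact location of the transition, or the dependence on the aggregate dimension.
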